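# Sparse Autoregressive Moving Average Models and the Limits of Large Scale Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the estimation of a $d\times d$ covariance from $n$ samples in autoregressive moving average (ARMA) models whose coefficient matrices are sparse rather than banded. Sparse moving average, sparse autoregressive and banded ARMA covariances can all be estimated in operator norm once $n\gg\log d$. We prove that sparse ARMA covariances cannot. Their minimax error is of order $\min\{1,\sqrt{d/n}\}$, the same as with no structure at all. This holds with bounded degrees, a known pattern and ordering, and condition numbers arbitrarily close to one. Lower bounds of the same order follow for bow-free path diagrams and for Gaussian graphical models with hidden nodes. The proof uses Kazhdan's property (T) to build a sparse, stable recursion of linear size that computes a global average exactly. We also give a remedy. Covariances that are ratios of two sparse matrices include the regular banded ARMA models, and a convex program estimates them at the optimal rate $\sqrt{(\log d)/n}$ without knowing the pattern or the ordering.

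**Index Terms**—Autoregressive moving average, covariance estimation, hidden variables, minimax lower bounds, property (T), sparsity.

## I. INTRODUCTION

Estimating a large covariance matrix from few samples requires structure. A common assumption is that each variable interacts directly with only a few others. Much of the theory supports one principle: if the interactions have bounded degree and the model is well conditioned, then the number of samples $n$ need only grow with the logarithm of the dimension $d$.

Two families illustrate this principle. Moving average (MA) models have a banded or sparse covariance, which can be estimated by banding or thresholding [2]–[4]. Autoregressive (AR) models have a banded or sparse inverse covariance, which can be estimated by regression [2], [5]. In both, the operator norm error is of order $\sqrt{(\log d)/n}$, even if the pattern is unknown.

This work starts from the time varying ARMA model of Wiesel, Bibi and Globerson [1], which combines banded AR and MA parts. Its covariance and inverse covariance are both dense. Even so, they obtained the same rate under regularity conditions on certain instrumental variables. They closed by asking for an extension from bands to sparse patterns, and pointed to a connection with hidden variables. They also observed that the results available for the related bow-free acyclic path diagrams (BAPs) [6], [7] require more samples than variables.

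Our first and main contribution shows that the direct extension is impossible. Over well conditioned ARMA models of bounded degree, the minimax operator norm error is of order $\min\{1,\sqrt{d/n}\}$. Consistency therefore requires $d/n\to0$, and in that regime no method improves on the sample covariance by more than a constant factor. Knowing the pattern and the ordering does not help.

The same barrier holds for BAPs and for Gaussian graphical models with hidden nodes, again with bounded degrees and condition numbers. Sample sizes proportional to $d$ have appeared before in these settings. They arise for the existence of the maximum likelihood estimate [8], and when a hidden factor is connected to most of the observed variables [9]. Our bound applies to every estimator, and no node has large degree. We know of no earlier result that rules out consistency at $n\gg\log d$ for these classes.

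The obstruction is a matrix with unit norm and entries of order $1/d$. In operator algebras, the projections onto constant vectors on expanders are known to be norm limits of sparse matrices, and are called ghost projections [10]. Approximation is not enough here, because a fixed sparse approximant has entries large enough to reveal its parameters. We produce the projection exactly, by a sparse acyclic recursion of small norm and linear size. The construction uses Margulis type expanders [11] and a known spectral consequence of property (T) [12]–[15]. Its shrinking levels follow the pattern of a multigrid cycle and of Spielman's codes [16].

Our second contribution is a sparse ARMA model for which the logarithmic principle does hold. A stationary ARMA spectrum is a ratio of two trigonometric polynomials, so we consider covariances that are ratios of two sparse matrices. This class contains the models analyzed in [1], under any permutation of the variables. We estimate it at the rate $\sqrt{(\log d)/n}$ with no identifiability or incoherence condition. The closest earlier work is that of Janzamin and Anandkumar [17]. They recover the two components of a sparse plus inverse sparse covariance under support, sign and incoherence conditions.

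Section II defines the two models. Section III asks whether their entries determine them stably, and contains the main construction. Section IV gives the statistical bounds, and Section V discusses their scope. Supporting lemmas are proved in Appendix A.

We write $\|X\|_2$ for the operator norm, $\|X\|_{\max}$ for the largest absolute entry, and $X^\dagger$ for the pseudoinverse. The submatrix indexed by sets $a$ and $b$ is $X_{a,b}$, and $\mathbf 1$ is the all ones vector. A matrix is *$s$-sparse* if every row and every column has at most $s$ nonzero entries. Such a matrix satisfies $\|X\|_2\le s\|X\|_{\max}$.

## II. MODELS

In this section, we describe two ways of passing from banded to sparse ARMA models.

The model of [1] generates a random vector $x$ from a standard Gaussian vector $w$ through

$$x=Ax+Bw,\qquad \Sigma=(I-A)^{-1}BB^\top(I-A)^{-\top},\tag{1}$$

where $A$ is strictly lower triangular, $B$ is lower triangular, and both are banded. The direct extension replaces bands by sparse patterns. We call it the *recursive form*. For $0<\eta<1$, let $\mathcal A(s,\eta)$ be the set of $d\times d$ matrices (1) in which $A$ and $B-I$ are strictly lower triangular and $s$-sparse, with

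$$\|A\|_2\le\eta,\qquad \|B-I\|_2\le\eta.\tag{2}$$

These assumptions are deliberately restrictive, since we will prove a lower bound. They place the eigenvalues of $\Sigma$ between $\big(\frac{1-\eta}{1+\eta}\big)^2$ and its reciprocal. If $A=0$, then $\Sigma$ is sparse. If $B=I$, then $\Sigma^{-1}$ is sparse. If $A$ and $B$ have fixed bandwidths, then the entries of $\Sigma$ decay geometrically away from the diagonal. In each of these three cases, $(\log d)/n\to0$ suffices for consistency [2], [3], [5].

The second extension is the *ratio form*. Let $\mathcal R(s,\kappa)$ be the set of covariances

$$\Sigma=NM^{-1},\tag{3}$$

where $M$ and $N$ are supported on a common $s$-sparse pattern and the singular values of $M$ lie in $[1/\kappa,1]$. Up to a common scaling of $M$ and $N$, the last requirement says that $M$ has condition number at most $\kappa$. Neither factor needs to be symmetric or triangular. We write $M_j$ for the $j$th column of $M$, and $T_j$ for the $j$th column of the pattern. Thus $M_j$ and $\Sigma M_j$ are supported on $T_j$, we have $|T_j|\le s$, and each index lies in at most $s$ of these sets.

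Sparse covariances correspond to $M=I$, and sparse inverse covariances to $N\propto I$. The form (3) also covers a sum $\Theta^{-1}+\Omega$ with sparse $\Theta$ and $\Omega$, and fixed rational functions of a sparse symmetric matrix, provided the denominator is well conditioned. Lemma 3 shows that it covers the class for which [1] proves consistency, with $s$ and $\kappa$ independent of $d$.

## III. COVARIANCE COMPLETION

The analysis in [1] rests on a completion property. A few entries in each row determine the matrix, and small errors in those entries cause a small error in operator norm. We now show that the ratio form keeps this property and the recursive form loses it.

**Theorem 1:** Let $\Sigma,\Sigma'\in\mathcal R(s,\kappa)$ have possibly different patterns $\{T_j\}$ and $\{T'_k\}$. Let $\mathcal E$ be the union of the sets $T_j\times T'_k$ for which $T_j\cap T'_k\ne\emptyset$. Then $\mathcal E$ has at most $s^4$ elements in each row, and

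$$\|\Sigma-\Sigma'\|_2\le\kappa^2s^3\max_{(i,l)\in\mathcal E}|\Sigma_{i,l}-\Sigma'_{i,l}|.\tag{4}$$

*Proof:* An index lies in at most $s$ sets $T_j$, each of which meets at most $s^2$ sets $T'_k$. This gives the count. Let $\epsilon$ be the maximum in (4). Since $\Sigma$ is symmetric,

$$M_j^\top(\Sigma-\Sigma')M'_k=(\Sigma M_j)^\top M'_k-M_j^\top(\Sigma'M'_k).$$

The right side vanishes unless $T_j$ meets $T'_k$. When they meet, the left side is at most $\|M_j\|_1\|M'_k\|_1\epsilon\le s\epsilon$ in absolute value. Hence $M^\top(\Sigma-\Sigma')M'$ is $s^2$-sparse and has norm at most $s^3\epsilon$. Inverting the two outer factors gives (4). ∎

Every $d\times d$ matrix satisfies $\|X\|_2\le d\|X\|_{\max}$. The next theorem shows that, for differences of recursive models, this trivial inequality is sharp up to a constant.

**Theorem 2:** For every $\eta\in(0,1)$ there are constants $s$ and $\beta\in(0,1)$ with the following property. For every $d\ge2$, the coordinates can be split into groups in, mid and out, with $|\mathrm{in}|=|\mathrm{out}|=m\ge d/200$, and there is a matrix $Z_0$ with $Z_0\mathbf 1=0$, such that for every $u\in[-1,1]^m$ the vector

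$$x_{\rm in}=w_{\rm in},\qquad x_{\rm mid}=w_{\rm mid}+Z_0w_{\rm in},\qquad x_{\rm out}=w_{\rm out}+\frac{\beta}{m}\,u\,\mathbf 1^\top w_{\rm in}\tag{5}$$

has a covariance $\Sigma_u\in\mathcal A(s,\eta)$. The matrices $A$ and $B-I$ are supported on $s$-sparse patterns that do not depend on $u$. In particular,

$$\|\Sigma_{\mathbf 1}-\Sigma_{-\mathbf 1}\|_{\max}\le\frac{400\beta}{d},\qquad \|\Sigma_{\mathbf 1}-\Sigma_{-\mathbf 1}\|_2=2\beta.\tag{6}$$

The difficulty is to compute the average in (5) under the constraint (2). An averaging tree needs unit gain at each of its $\log d$ levels, and damping these levels shrinks the output by a power of $d$. We instead pass the input directly to the output and subtract its nonconstant part. Lemma 2 shows that this part can be computed with small gains.

*Proof:* Set $\rho=\eta/4$, and let $P_k=8^{-k}\mathbf 1\mathbf 1^\top$ be the averaging projection of dimension $8^k$. Lemma 2 provides a positive integer $b$, depending only on $\rho$, and $b$-sparse matrices $G_k,Y_k,R_k$ such that

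$$G_k\mathbf 1=0,\qquad\|G_k\|_2\le1,\qquad\|Y_k\|_2\le b,\qquad\|R_k\|_2\le\rho^2,\tag{7}$$

and

$$I-P_k=G_k^\top H_kG_k,\qquad H_k=Y_k+R_k^\top H_{k-1}R_k,\qquad H_0=0.\tag{8}$$

The matrix $H_k$ has dimension $9\cdot8^k$.

Let $\ell\ge0$, $m=8^\ell$ and $\beta=\rho^3/b$. We define an auxiliary vector with ordered blocks

$$z=(z_{\rm in},\,f_\ell,\dots,f_1,\,h_1,\dots,h_\ell,\,z_{\rm out}).$$

The first and last blocks have length $m$. The blocks $f_k$ and $h_k$ have length $9\cdot8^k$ and form the group mid. With the convention $h_0=0$, set

$$\begin{aligned}
z_{\rm in}&=0,\\
f_\ell&=\rho\,G_\ell w_{\rm in},\\
f_{k-1}&=\rho^{-1}R_kf_k, && k=\ell,\dots,2,\\
h_k&=(\rho/b)\,Y_kf_k+\rho\,R_k^\top h_{k-1}, && k=1,\dots,\ell,\\
z_{\rm out}&=\operatorname{diag}(u)\big(\beta w_{\rm in}-\rho\,G_\ell^\top h_\ell\big).
\end{aligned}\tag{9}$$

When $\ell=0$, there are no middle blocks and $z_{\rm out}=\beta uw_{\rm in}$.

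We first compute the output. Induction on $k$ using (8) gives $h_k=(\rho/b)H_kf_k$. Therefore

$$z_{\rm out}=\beta\operatorname{diag}(u)\big(I-G_\ell^\top H_\ell G_\ell\big)w_{\rm in}=\frac{\beta}{m}\,u\,\mathbf 1^\top w_{\rm in}.$$

The middle blocks are linear functions of $G_\ell w_{\rm in}$ and do not involve $u$. Thus $z_{\rm mid}=Z_0w_{\rm in}$ with $Z_0\mathbf 1=0$, and $x=w+z$ satisfies (5).

Next, we put $x$ in the form (1). Write (9) as

$$z=Az+Cw.\tag{10}$$

Both $A$ and $C$ are strictly lower triangular. The matrix $C$ is supported on the input columns, and $A$ vanishes on those columns. Substituting $z=x-w$ gives

$$x=Ax+Bw,\qquad B=I-A+C.$$

To bound the norms, split $A$ into two parts: the links from $f_k$ to $h_k$, and all other links. Each part has at most one nonzero block in each block row and block column, and by (7) each block has norm at most $\rho$. Hence $\|A\|_2\le2\rho$. Also $\|C\|_2\le\rho+\beta\le2\rho$, so (2) holds. The matrices $A$ and $C$ are $2b$-sparse and $(b+1)$-sparse, respectively, so we may take $s=3b+1$. The vector $u$ only rescales their output rows.

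It remains to choose $\ell$. The length of $z$ is

$$2\cdot8^\ell+18\sum_{k=1}^{\ell}8^k\le23\cdot8^\ell.$$

Take the largest $\ell$ for which this length is at most $d$. Then $d<184m$. Pad the group mid with coordinates on which $z=0$ to reach dimension $d$.

Finally, (5) and $Z_0\mathbf 1=0$ give

$$[\Sigma_u]_{\rm out,in}=\frac{\beta}{m}u\mathbf 1^\top,\qquad[\Sigma_u]_{\rm out,mid}=0,\qquad[\Sigma_u]_{\rm out,out}=I+\frac{\beta^2}{m}uu^\top.\tag{11}$$

So the only nonzero blocks of $\Sigma_{\mathbf 1}-\Sigma_{-\mathbf 1}$ are the (out, in) block $2\beta P_\ell$ and its transpose. This proves (6). ∎

## IV. COVARIANCE ESTIMATION

In this section, we observe $n$ independent zero mean Gaussian vectors $x[1],\dots,x[n]$ with covariance $\Sigma$. The sample covariance is $S=\frac1n\sum_ix[i]x[i]^\top$. We begin with the main result.

**Theorem 3:** Fix $\eta\in(0,1)$, and let $s$ and $\beta$ be as in Theorem 2. There is a constant $C_\eta$ such that, for all $d\ge2$ and $n\ge1$,

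$$\min\left\{\frac\beta4,\ \frac1{160}\sqrt{\frac dn}\right\}\ \le\ \inf_{\hat\Sigma}\ \sup_{\Sigma\in\mathcal A(s,\eta)}\mathrm E\|\hat\Sigma-\Sigma\|_2\ \le\ C_\eta\min\left\{1,\sqrt{\frac dn}\right\}.\tag{12}$$

The infimum is over all estimators. The lower bound holds even when the supremum is restricted to one known ordering and one known pattern.

*Proof:* By (2), $\|\Sigma\|_2$ is bounded in terms of $\eta$. The upper bound is attained by $S$ when $n\ge d$ [18, Th. 4.7.1], and by the zero matrix otherwise.

For the lower bound, we apply Assouad's method [19] to the family (5). Let

$$t=\min\big\{\beta,\sqrt{m/(8n)}\big\},\qquad u=(t/\beta)\,\tau,$$

where $\tau$ is uniform on $\{-1,1\}^m$.

Changing the sign $\tau_i$ leaves the joint law of all coordinates other than the $i$th output unchanged. Given those coordinates, that output has unit variance, and its mean moves by $\pm2t\,\mathbf 1^\top x_{\rm in}/m$. The Kullback–Leibler divergence between the two laws of the full sample is therefore

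$$\frac n2\,\mathrm E\left(\frac{2t\,\mathbf 1^\top x_{\rm in}}{m}\right)^2=\frac{2nt^2}{m}\le\frac14.\tag{13}$$

By Pinsker's inequality, any divergence of at most $1/2$ gives a total variation distance of at most $1/2$. Hence every estimate of $\tau_i$ is wrong with probability at least $1/4$.

Given $\hat\Sigma$, let $\hat\tau$ be the sign vector of $\hat\Sigma_{\rm out,in}\mathbf 1$, with ties broken arbitrarily. Let $\phi\in[0,1]$ be the fraction of wrong signs. By (11), $[\Sigma_u]_{\rm out,in}\mathbf 1=t\tau$, so

$$\|\hat\Sigma-\Sigma_u\|_2\ge\frac{\|\hat\Sigma_{\rm out,in}\mathbf 1-t\tau\|_2}{\sqrt m}\ge t\sqrt\phi\ge t\phi.$$

Since $\mathrm E\phi\ge1/4$, the average risk is at least $t/4$. The bound $m\ge d/200$ gives (12). ∎

The proof also gives $\Pr(\phi\ge1/8)\ge1/7$, so uniform consistency in probability fails as well unless $d/n\to0$.

The barrier carries over to two neighboring model classes. A *BAP model* has covariance $(I-A)^{-1}\Omega(I-A)^{-\top}$, where $A$ is strictly lower triangular and the patterns of $A$ and of the error covariance $\Omega$ are disjoint. Its parameters are generically identifiable [6]. A *hidden variable model* is a marginal of a Gaussian vector with a sparse inverse covariance $\Theta$.

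**Corollary 1:** There are absolute constants $s,\sigma,c>0$ such that, for all $d\ge6$ and $n\ge1$, the minimax operator norm error is at least $c\min\{1,\sqrt{d/n}\}$ over each of the following classes:

1. BAP models of dimension $d$ in which $A$ and $\Omega$ are $s$-sparse, and $I-A$, $\Omega$ and their inverses have norm at most $\sigma$.
2. Models with $d$ observed and $d$ hidden variables in which $\Theta$ is $s$-sparse and $\|\Theta\|_2,\|\Theta^{-1}\|_2\le\sigma$. Here only the covariance of the observed variables is to be estimated.

In both cases the bound holds for a single known pattern.

*Proof:* Take the models of Theorem 2 with $\eta=1/2$.

For the first class, start in dimension $\lfloor d/3\rfloor$ and replace each variable by three. Any leftover coordinates are independent noise. With $A$ and $C$ as in (10), and independent standard Gaussian vectors $w^1,w^2,w^3$, define

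$$\begin{aligned}
x^1&=Ax^3+e^1, & e^1&=(I+C)w^1-A\nu,\\
x^2&=x^1+e^2, & e^2&=w^2,\\
x^3&=x^2+e^3, & e^3&=(w^3-w^1)/2,
\end{aligned}$$

where $\nu=(w^1+w^3)/2+w^2$. This system is sparse. It is acyclic when the variables are ordered by their original index and then by their superscript.

Since $\operatorname{Cov}(\nu,e^3)=0$, we have

$$\operatorname{Cov}(e^1,e^2)=-A,\qquad\operatorname{Cov}(e^2,e^3)=0,\qquad\operatorname{Cov}(e^1,e^3)=-(I+C)/2.$$

The matrix $A$ has zero diagonal, and its pattern is disjoint from that of $I+C$. So no directed edge joins two variables with correlated errors, and the model is a BAP.

With $Z=(I-A)^{-1}C$, the solution of the system is

$$x^1=Zw^1+w^1,\qquad x^2=Zw^1+w^1+w^2,\qquad x^3=Zw^1+\nu.$$

This linear map and its inverse are bounded, because $I+Z=(I-A)^{-1}B$. The new AR matrix $A'$ satisfies $\|A'\|_2\le1$ and $\|A'^3\|_2=\|A\|_2\le1/2$, so $\|(I-A')^{-1}\|_2\le6$. Together, these facts give all the required norm bounds.

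The vector $x^1$ has covariance $\Sigma_u$. Changing one sign shifts the three copies of one output by a common amount $\delta$. This is the same as shifting their three noise variables by $\delta(1,0,1)$. The divergence (13) therefore doubles, to at most $1/2$, and the proof of Theorem 3 applies.

For the second class, note that $BB^\top\succeq I/4$, and let $\Theta_0=BB^\top-I/8$. Introduce a hidden vector $y$ through the joint density proportional to

$$\exp\Big(-\tfrac12\,y^\top\Theta_0y-4\,\|(I-A)x-\Theta_0y\|_2^2\Big).$$

Its inverse covariance has bounded degree, and its eigenvalues are bounded above and below by positive constants. The covariance of $(I-A)x$ is $\Theta_0+I/8=BB^\top$. Thus $x$ has covariance $\Sigma_u$, and Theorem 3 applies directly. ∎

We now turn to the ratio form. The estimator looks for sparse vectors whose image under $S$ is small outside their support. It then selects enough of them to span every direction, while limiting the weight placed on any one coordinate. Like the method of [5], it controls residuals entry by entry.

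For an index set $T$, let $S_{[T]}$ agree with $S$ on $T\times T$ and vanish elsewhere. For a matrix $X\succeq0$ supported on $T\times T$, define

$$c_T(X)=\max_{l\notin T}\,[SXS]_{l,l}+s\epsilon^2\operatorname{tr}X,$$

where an empty maximum is zero.

---

**Procedure $\mathcal{RE}$**

**Input:** A symmetric matrix $S$, the sparsity $s$, and a tolerance $\epsilon>0$

**Output:** $\hat\Sigma$

1. Call $i$ and $l$ *partners* if $i=l$ or $|S_{i,l}|>2\epsilon$. Join two indices by an edge if they have a common partner. Let $\mathcal T$ be the family of connected sets of at most $s$ indices.
2. Over matrices $X_T\succeq0$ supported on $T\times T$, for $T\in\mathcal T$, solve the semidefinite program
$$\min\lambda\quad\text{subject to}\quad\bar X:=\sum_TX_T\succeq I,\qquad\sum_{T\ni i}c_T(X_T)\le\lambda\ \text{ for all } i.$$
3. Set $\tilde\Sigma=\big(\sum_TS_{[T]}X_T\big)\bar X^{-1}$ and $\hat\Sigma=(\tilde\Sigma+\tilde\Sigma^\top)/2$.

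---

**Theorem 4:** Let $\Sigma\in\mathcal R(s,\kappa)$ with $\|\Sigma\|_2\le\sigma$, and suppose that $\|S-\Sigma\|_{\max}\le\epsilon$. Then

$$\|\hat\Sigma-\Sigma\|_2\le5\kappa^2s^{7/2}\epsilon,\qquad|\mathcal T|\le\min\big\{d^s,\ d(1+\sigma^2/\epsilon^2)^{4s}\big\}.\tag{14}$$

*Proof:* We first construct a feasible point. Split each $T_j$ into the connected components of the subgraph it induces. Let $T$ be one component, and let $a$ be the restriction of $M_j$ to $T$. We claim that

$$|[Sa]_l|\le3\sqrt s\,\epsilon\qquad\text{for all }l\notin T.\tag{15}$$

If $l$ has no partner in $T$, then $|[Sa]_l|\le2\epsilon\|a\|_1\le2\sqrt s\,\epsilon$. Otherwise, since $T$ is a component, $l$ lies outside $T_j$ and has no partner in $T_j\setminus T$. In that case $[\Sigma M_j]_l=0$, and $|\Sigma_{l,i}|\le3\epsilon$ for $i\in T_j\setminus T$. Hence

$$|[Sa]_l|\le\epsilon\|a\|_1+|[\Sigma(M_j-a)]_l|\le3\epsilon\|M_j\|_1,$$

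which proves (15).

For each such piece $a$, add $s\kappa^2aa^\top$ to $X_T$. A column has at most $s$ pieces, so the Cauchy–Schwarz inequality gives $\bar X\succeq\kappa^2MM^\top\succeq I$. By (15), each piece contributes at most $10s^2\kappa^2\epsilon^2$ to the subadditive function $c_T$. Each index belongs to at most $s$ pieces. The optimal value therefore satisfies

$$\lambda\le10s^3\kappa^2\epsilon^2.\tag{16}$$

Next, we bound the error at an optimal point. Let $D_T=(\Sigma-S_{[T]})X_T^{1/2}$. Let $D$ and $\hat M$ be the block rows formed by the matrices $D_T$ and $X_T^{1/2}$, respectively. Then $\hat M\hat M^\top=\bar X\succeq I$ and $\Sigma-\tilde\Sigma=D\hat M^\top\bar X^{-1}$. Consequently,

$$\|\Sigma-\tilde\Sigma\|_2\le\|D\|_2\le\kappa\|M^\top D\|_2.\tag{17}$$

Each row of $(\Sigma-S)X_T^{1/2}$ has squared norm at most $s\epsilon^2\operatorname{tr}X_T$. It follows that each row of $D_T$ has squared norm at most $2c_T(X_T)$, and so

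$$\|M_j^\top D_T\|_2^2\le2s\,c_T(X_T).$$

Moreover, $M_j^\top D_T=0$ unless $T_j$ meets $T$, because both $M_j$ and $\Sigma M_j$ are supported on $T_j$. At most $s^2$ sets $T_j$ meet a given $T$. Thus, for every unit vector $y$,

$$\|y^\top M^\top D\|_2^2\le\sum_T2s^3c_T(X_T)\sum_{j:\,T_j\cap T\ne\emptyset}y_j^2\le2s^4\lambda.$$

The last step exchanges the sums and uses the constraint at each of the at most $s$ indices of $T_j$. Combining this with (16) and (17) gives an error of at most $\sqrt{20}\,\kappa^2s^{7/2}\epsilon$. Symmetrization does not increase it.

Finally, distinct partners satisfy $|\Sigma_{i,l}|>\epsilon$, and each row of $\Sigma$ has norm at most $\sigma$. An index therefore has at most $1+\sigma^2/\epsilon^2$ partners, and at most $(1+\sigma^2/\epsilon^2)^2$ neighbors including itself. Every set in $\mathcal T$ is traced by a walk of $2s$ steps in which pauses are allowed. This gives the second bound on $|\mathcal T|$, and the bound $d^s$ is immediate. ∎

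**Theorem 5:** There is an absolute constant $C_0\ge2$ with the following property. Let $\Sigma\in\mathcal R(s,\kappa)$, $\|\Sigma\|_2\le\sigma$, $d\ge2$ and $n\ge\log d$. Apply $\mathcal{RE}$ to the sample covariance with $\epsilon=C_0\sigma\sqrt{(\log d)/n}$. With probability at least $1-d^{-2}$,

$$\|\hat\Sigma-\Sigma\|_2\le5C_0\,\sigma\kappa^2s^{7/2}\sqrt{\frac{\log d}{n}},$$

and the program has at most $\min\{d^s,\,d(n+1)^{4s}\}$ matrix variables, each of size at most $s\times s$.

*Proof:* Each product $x_ix_l$ is subexponential with norm $O(\sigma)$. Bernstein's inequality [18, Sec. 2.8] and a union bound give $\|S-\Sigma\|_{\max}\le\epsilon$ with the stated probability. Theorem 4 then applies, with $\sigma^2/\epsilon^2\le n$. ∎

For fixed $s$, $\kappa$ and $\sigma$, this rate is optimal, since an error of order $\sqrt{(\log d)/n}$ is unavoidable even for diagonal covariances [20].

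## V. DISCUSSION

We have given a two part answer to the question of sparse ARMA covariance estimation raised in [1]. If sparsity is imposed on the recursion, then the worst case operator norm error is that of an unstructured covariance. If it is imposed on a numerator and a denominator of the covariance, then the logarithmic sample size of the banded theory is retained, even for an unknown pattern. Thus any high dimensional consistency theorem for recursive models with correlated errors, or with hidden nodes, needs an assumption beyond bounded degree and good conditioning.

The lower bound is a worst case statement about the operator norm. Its degree depends on $\eta$, and we have not tried to make it small. We do not know the smallest degree at which the barrier appears, or whether it appears for typical random patterns. For the ratio form, the best power of $s$ in (14) remains open, as does the existence of an estimator whose running time is polynomial in $s$.

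## APPENDIX A
## TECHNICAL LEMMAS

Call a sequence of matrices *uniformly sparse* if its entries, and the number of nonzero entries in each row and column, are bounded by a constant. Such sequences have bounded operator norms. They are closed under sums, products, transposition and stacking a fixed number of blocks.

Let $\Gamma=\mathbb Z^3\rtimes SL_3(\mathbb Z)$ be the group of maps $y\mapsto Ly+v$ with $L\in SL_3(\mathbb Z)$ and $v\in\mathbb Z^3$. It is generated by the three unit translations and the six elementary matrices, which we denote by $g_1,\dots,g_9$. It acts on $(\mathbb Z/2^k\mathbb Z)^3$. Let $\pi_k(g)$ be the corresponding permutation matrix of dimension $8^k$, so that $[\pi_k(g)\xi](y)=\xi(g^{-1}y)$.

We use two classical facts.

- The group $\Gamma$ is finitely presented, because $\mathbb Z^3$ and $SL_3(\mathbb Z)$ are [21, Sec. 10].
- The group $\Gamma$ has property (T) [12, Ex. 1.7.4]. By Delorme's theorem [12, Th. 2.12.4 and Prop. 2.2.10], the following holds for every orthogonal representation $\pi$ of $\Gamma$ on a real Hilbert space. Every map $\psi$ with $\psi(gg')=\psi(g)+\pi(g)\psi(g')$ has the form $\psi(g)=\pi(g)\xi-\xi$ for some vector $\xi$.

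The first lemma restates the spectral gap of the degree one Laplacian. This gap is known [13]–[15]. We include a short ultraproduct proof in the spirit of [15].

**Lemma 1:** There are constants $\Lambda>0$ and $\gamma\in(0,1)$, and a uniformly sparse sequence of symmetric matrices $Q_k$, with the following property. If $G_k$ stacks the nine blocks $\Lambda^{-1/2}(\pi_k(g_i)-I)$, then for all $k\ge0$,

$$\|G_k\|_2\le1,\qquad\|Q_k\|_2\le1-\gamma,\qquad G_k(I-G_k^\top G_k)=Q_kG_k.$$

*Proof:* Fix a finite set of defining relators for $\Gamma$. For an orthogonal representation $\pi$ on $\mathcal H$, let $\partial_0\xi=(\pi(g_i)\xi-\xi)_{i\le9}$. Each $y\in\mathcal H^9$ extends uniquely to a map $\psi_y$ on the free group with $\psi_y(g_i)=y_i$ and $\psi_y(gg')=\psi_y(g)+\pi(g)\psi_y(g')$. Let $\partial_1y$ list the values of $\psi_y$ on the relators. Then $\partial_1\partial_0=0$.

The blocks of $\partial_0$, $\partial_1$ and their adjoints are fixed finite signed sums of operators $\pi(g)$. Hence

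$$\Delta=\partial_0\partial_0^*+\partial_1^*\partial_1$$

satisfies $\|\Delta\|_2\le\Lambda$ for a constant $\Lambda$ that does not depend on $\pi$.

Suppose that $\partial_1y=0$. Then $\psi_y$ descends to $\Gamma$, and Delorme's theorem gives $y=\partial_0\xi$. If also $\partial_0^*y=0$, then $y=0$. So $\Delta$ has trivial kernel in every representation.

We claim that $\Delta\succeq\gamma\Lambda I$ for some $\gamma\in(0,1)$ that does not depend on $\pi$. Otherwise, there is a sequence of representations and unit vectors $y$ along which $\partial_0^*y$ and $\partial_1y$ tend to zero in norm. Their Hilbert space ultraproduct is an orthogonal representation of $\Gamma$. The operators are given by fixed finite sums, so the limiting unit vector lies in the kernel of $\Delta$ for that representation. This is a contradiction.

Now take $\pi=\pi_k$ and $Q_k=I-\Delta/\Lambda$. The norm bounds follow from $\gamma I\preceq\Delta/\Lambda\preceq I$, and the identity follows from $\partial_1\partial_0=0$. ∎

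**Lemma 2 (Multilevel Factorization):** For every $\rho\in(0,1)$ there are a positive integer $b$ and $b$-sparse matrices $G_k,Y_k,R_k$, for $k\ge1$, that satisfy (7) and (8).

*Proof:* Take $G_k$ and $Q_k$ from Lemma 1, and note that $G_k\mathbf 1=0$. We have

$$\pi_k(gg')-I=(\pi_k(g)-I)+\pi_k(g)(\pi_k(g')-I)$$

and $\pi_k(g^{-1})-I=-\pi_k(g^{-1})(\pi_k(g)-I)$. Writing a fixed $g\in\Gamma$ as a word in the generators therefore gives

$$\pi_k(g)-I=(\text{a uniformly sparse matrix})\cdot G_k.\tag{18}$$

We next relate consecutive levels. For $e\in\{0,1\}^3$, let $J_e$ be the $8^{k-1}\times8^k$ restriction matrix defined by $[J_e\xi](y)=\xi(2y+e)$. Put

$$V_k=8^{-1/2}\sum_eJ_e.$$

Every point of $(\mathbb Z/2^k\mathbb Z)^3$ has a unique expression $2y+e$ with $y\in(\mathbb Z/2^{k-1}\mathbb Z)^3$. Hence

$$\sum_eJ_e^\top J_e=I,\qquad V_kV_k^\top=I,\qquad V_k^\top P_{k-1}V_k=P_k.$$

For $g:y\mapsto Ly+v$, define $g^e\in\Gamma$ by $g^e(x)=Lx+2v+e-Le$. This element does not depend on $k$, and $g^e(2y+e)=2g(y)+e$. Thus $\pi_{k-1}(g)J_e=J_e\pi_k(g^e)$, and

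$$(\pi_{k-1}(g)-I)V_k=8^{-1/2}\sum_eJ_e\big(\pi_k(g^e)-I\big).$$

Similarly, if $t_v$ denotes translation by $v$, then $J_{e'}=J_e\pi_k(t_{e-e'})$, and

$$I-V_k^\top V_k=\frac18\sum_{e,e'}J_e^\top J_e\big(I-\pi_k(t_{e-e'})\big).$$

Apply (18) to these two displays, taking $g=g_1,\dots,g_9$ in the first. We obtain uniformly sparse sequences $E_k$ and $\tilde E_k$ with

$$G_{k-1}V_k=E_kG_k,\qquad I-V_k^\top V_k=\tilde E_kG_k=G_k^\top\tilde E_k^\top\tilde E_kG_k.\tag{19}$$

The last equality holds because $I-V_k^\top V_k$ is an orthogonal projection.

Choose a positive integer $a$ with $(1-\gamma)^a\sup_k\|E_k\|_2\le\rho^2$, and define

$$W_k=I-G_k^\top G_k,\qquad F_k=V_kW_k^a,$$

$$R_k=E_kQ_k^a,\qquad Y_k=\sum_{j=0}^{2a-1}Q_k^j+Q_k^a\tilde E_k^\top\tilde E_kQ_k^a.$$

Since $a$ is fixed, $R_k$ and $Y_k$ are uniformly sparse. So a sufficiently large $b$ gives both the sparsity and (7).

Lemma 1 gives $G_kW_k^j=Q_k^jG_k$ for all $j$. Together with (19), this yields $G_{k-1}F_k=R_kG_k$ and

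$$I-F_k^\top F_k=(I-W_k^{2a})+W_k^a(I-V_k^\top V_k)W_k^a=G_k^\top Y_kG_k.$$

Also $F_k^\top P_{k-1}F_k=W_k^aP_kW_k^a=P_k$, because $W_k\mathbf 1=\mathbf 1$.

We now prove (8) by induction. At level zero, $I-P_0=0=G_0^\top H_0G_0$. If the identity holds at level $k-1$, then

$$\begin{aligned}
I-P_k&=(I-F_k^\top F_k)+F_k^\top(I-P_{k-1})F_k\\
&=G_k^\top\big(Y_k+R_k^\top H_{k-1}R_k\big)G_k.
\end{aligned}$$

This is (8) at level $k$. ∎

The hypotheses of the last lemma are among those that define the class $\mathcal U(\sigma,\zeta,p,q)$ of [1].

**Lemma 3:** Let $\Sigma=U^{-1}\Omega U^{-\top}$ be a covariance, where $U$ is unit lower triangular and $p$-banded, and $\Omega$ is $q$-banded. Suppose that $\|U\|_2,\|U^{-1}\|_2,\|\Omega\|_2\le\sigma$. For $i>p+q$, define

$$p_i=\{i-p,\dots,i-1\},\quad iv_i=\{i-p-q,\dots,i-q-1\},\quad\bar q_i=\{1,\dots,i-q-1\}.$$

Suppose that $\Sigma_{p_i,\bar q_i}$ and $\Sigma_{p_i,iv_i}$ have the same range, and that $\|(\Sigma_{p_i,iv_i})^\dagger\|_2\le\zeta$. Then $\Sigma\in\mathcal R(s,3\sigma^2)$, where $s$ depends only on $\sigma,\zeta,p,q$.

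*Proof:* The case $p=0$ is immediate, so let $p\ge1$. Set $\Psi=\Sigma U^\top=U^{-1}\Omega$. Its entries vanish more than $q$ places above the diagonal. They decay geometrically below it, with constants depending only on $\sigma,p,q$. This standard fact [22] follows from

$$U^{-1}=\sigma^{-2}U^\top\sum_{k\ge0}(I-\sigma^{-2}UU^\top)^k,$$

whose $k$th term has bandwidth at most $(k+1)p$ and norm at most $(1-\sigma^{-4})^k$.

Let $r>p+q+1$ be a constant to be chosen. Fix $j$ with $i=j+r\le d$, and consider

$$\Phi=\Psi_{p_i,\bar q_i}=\Sigma_{p_i,\bar q_i}(U_{\bar q_i,\bar q_i})^\top.$$

The hypotheses imply that the nonzero singular values of $\Phi$ are at least $1/(\sigma\zeta)$. Write $\Phi=[\Phi_0\ \Phi_1]$, where $\Phi_0$ consists of the first $j$ columns. By the geometric decay, we can choose $r$, independently of $j$ and $d$, so that $\|\Phi_0\|_2\le1/(4\sigma\zeta r)$. Then $\Phi_1$ has the same range as $\Phi$, and $\|\Phi_1^\dagger\|_2\le2\sigma\zeta$.

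Let $e_j$ be the $j$th coordinate vector. Define $K_j$ to equal $1$ at position $j$, the vector $-\Phi_1^\dagger\Phi e_j$ at positions $j+1,\dots,i-q-1$, and zero elsewhere. Then $\|K_j-e_j\|_2\le1/(2r)$, and $\Psi K_j$ vanishes on $p_i$. The vector $U\Psi K_j=\Omega K_j$ vanishes from position $i$ onward. Forward substitution shows that $\Psi K_j$ does too. For $j>d-r$, take $K_j=e_j$.

Let $K$ have the columns $K_j$. Then $K-I$ is $r$-sparse with entries at most $1/(2r)$ in absolute value, so $\|K-I\|_2\le1/2$. Thus $M=U^\top K$ has condition number at most $3\sigma^2$. The $j$th columns of $M$ and of $N=\Sigma M=\Psi K$ are supported on $\{j-p-q,\dots,j+r\}$. After scaling, (3) holds with $s=p+q+r+1$. ∎
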